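\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Norm Retrieval by Projections]{A Short Proof of the Classification of Norm Retrieval by Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Casazza, Ghoreishi, Jose and Tremain which classifies the families of subspaces of $\RR^N$ doing norm retrieval. After one change of variables, two of the three conditions in the theorem are the same statement, and the implication which used to need a lemma needs no computation. The argument also classifies real phase retrieval by projections.
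\end{abstract}

\maketitle

\section{Introduction}

Many measuring devices record only magnitudes, and one wants to know what these magnitudes reveal about the signal. \textit{Phase retrieval} asks for the signal itself, up to a unimodular factor. It was brought into frame theory by Balan, Casazza and Edidin~\cite{BCE} and was studied for projections in~\cite{CCPW,Ed}. \textit{Norm retrieval} asks only for the length of the signal. It first appeared in~\cite{BCCJW}, as the condition under which phase retrieval passes from subspaces to their orthogonal complements.

Hasankhani Fard~\cite{HF} classified the real frames which do norm retrieval. The main theorem of Casazza, Ghoreishi, Jose and Tremain~\cite[Theorem~5.2]{CGJT} extends this to subspaces. Their proof rests on two outside results: the theorem of~\cite{HF}, and a lemma from~\cite{CCPW} which provides an orthonormal basis in which two vectors of equal length have coordinates of equal moduli. Casazza and Tremain~\cite[Section~4]{CT} later wrote out all the pieces. Recently, Tran and Huynh~\cite{TH} gave a much shorter proof of the lemma. They apply it to phase retrieval, and quote the norm retrieval classification without proof. The simplest complete proof that we can assemble from the literature is that of~\cite{CT} with the lemma proved as in~\cite{TH}.

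Here we prove the classification without either outside result. We pass from two signals to their difference and their sum at the very start, as Casazza and Cheng~\cite{CC} did to obtain another criterion for norm retrieval, and we never pass back. The theorem is then a statement about orthogonality alone, and follows from the fact that a unit vector extends to an orthonormal basis. The ingredients are familiar, and Remark~\ref{R:compare} says where each occurs earlier and which steps have been removed.

Section~\ref{s:prelim} contains the definitions. The classification is proved in Section~\ref{s:class}, together with some consequences. Section~\ref{s:phase} applies the same argument to phase retrieval and to stability.

\section{Preliminaries}\label{s:prelim}

Throughout, $\{W_i\}_{i=1}^M$ are subspaces of $\RR^N$ and $P_i$ is the orthogonal projection onto $W_i$. In particular,
\[
\ip{P_iu}{P_iv}=\ip{P_iu}{v},\qquad\text{and}\qquad \ip{P_iu}{\phi}=\ip{u}{\phi}\ \text{ for }\phi\in W_i.
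\]

\begin{definition}
The family $\{P_i\}_{i=1}^M$ does \textbf{norm retrieval} if $\|x\|=\|y\|$ whenever $\|P_ix\|=\|P_iy\|$ for every $i$. A family of vectors $\{\phi_k\}$ does \textbf{norm retrieval} if $\|x\|=\|y\|$ whenever $|\ip{x}{\phi_k}|=|\ip{y}{\phi_k}|$ for every $k$. In either case, replacing the conclusion by $x=\pm y$ defines \textbf{phase retrieval}.
\end{definition}

For example, a \textbf{Parseval frame}, that is, a family with $\sum_k|\ip{x}{\phi_k}|^2=\|x\|^2$ for all $x$, does norm retrieval.

\begin{definition}[\cite{BCE}]
A family of vectors has the \textbf{complement property} if, however it is split into two parts, one of the parts spans $\RR^N$.
\end{definition}

It is convenient to have a name for the families in the classification.

\begin{definition}
A \textbf{basis system} for $\{W_i\}_{i=1}^M$ is an indexed family $\Phi=\{\phi_{ij}\}$ such that $\{\phi_{ij}\}_{j=1}^{\dim W_i}$ is an orthonormal basis of $W_i$ for each $i$.
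\end{definition}

\section{Classification of Norm Retrieval}\label{s:class}

We first record the two results on which the earlier proofs depend. They are stated for comparison only, and neither is assumed below.

\begin{theorem}[\cite{HF}]\label{T:HF}
A finite family $\{\phi_k\}$ in $\RR^N$ does norm retrieval if and only if $[\spn\{\phi_k\}_{k\in S}]^\perp\perp[\spn\{\phi_k\}_{k\in S^c}]^\perp$ for every set $S$ of indices.
\end{theorem}

\begin{lemma}[{\cite[Lemma~3.4]{CCPW}, \cite[Lemma~3.1]{TH}}]\label{L:moduli}
If $\|P_ix\|=\|P_iy\|$, then $W_i$ has an orthonormal basis $\{\phi_j\}$ with $|\ip{x}{\phi_j}|=|\ip{y}{\phi_j}|$ for all $j$.
\end{lemma}

We now state the classification and give the new proof.

\begin{theorem}[{\cite[Theorem~5.2]{CGJT}}]\label{T:main}
For subspaces $\{W_i\}_{i=1}^M$ of $\RR^N$, the following are equivalent:
\begin{enumerate}
\item The projections $\{P_i\}_{i=1}^M$ do norm retrieval.
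\item For every basis system $\{\phi_{ij}\}$ and every set $S$ of index pairs,
\[
[\spn\{\phi_{ij}\}_{(i,j)\in S}]^\perp\ \perp\ [\spn\{\phi_{ij}\}_{(i,j)\in S^c}]^\perp .
\]
\item Every basis system does norm retrieval.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $u=x-y$ and $v=x+y$. Every pair $u,v\in\RR^N$ arises in this way, and every linear map $A$ from $\RR^N$ to a real Euclidean space satisfies
\begin{equation}\label{E:squares}
\|Ax\|^2-\|Ay\|^2=\ip{Au}{Av}.
\end{equation}
Taking for $A$ the identity, $P_i$ and $\ip{\cdot}{\phi_{ij}}$, we see that (1) and (3) say that $u\perp v$ whenever, respectively,
\begin{itemize}
\item[(a)] $P_iu\perp v$ for every $i$;
\item[(b)] in some basis system, each $\phi_{ij}$ is orthogonal to $u$ or to $v$.
\end{itemize}
Condition (2) also says that (b) implies $u\perp v$, since (b) means that for some basis system and some $S$ we have $u\perp\phi_{ij}$ on $S$ and $v\perp\phi_{ij}$ on $S^c$. So it suffices to show that (a) and (b) are equivalent.

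If (b) holds, then $\ip{P_iu}{v}=\sum_j\ip{u}{\phi_{ij}}\ip{\phi_{ij}}{v}=0$.

If (a) holds, extend $P_iu/\|P_iu\|$ to an orthonormal basis of $W_i$. The first vector is orthogonal to $v$. The others are orthogonal to $P_iu$, hence to $u$. (If $P_iu=0$, then $u\perp W_i$ and any orthonormal basis will do.)
\end{proof}

\begin{remark}\label{R:compare}
The use of $x\pm y$ is standard in real phase retrieval; see~\cite{BCE} and~\cite[Theorem~2.1]{CCPW}. The restatement of (1) by means of (a) is the criterion of Casazza and Cheng~\cite{CC}, and Tran and Huynh deduce Theorem~\ref{T:HF} from that criterion in~\cite[Theorem~3.5]{TH}. The basis in our last paragraph is, up to order and a sign, the one at which their proof of Lemma~\ref{L:moduli} arrives. There is little freedom here: if $W_i$ is a plane and $P_iu$, $P_iv$ are nonzero, then (b) determines the basis up to order and signs.

What is saved is the work around this basis. The earlier route from (2) to (1) has four steps after the basis is chosen. One proves that the coordinates of $x$ and $y$ have equal moduli, by direct computation in~\cite{CCPW,CT} or by cancellation between two Parseval sums in~\cite{TH}. One sorts the indices by the signs of these coordinates. One converts the two sign classes into orthogonality relations for $x\pm y$, and finally one expands $\ip{x-y}{x+y}$. Two further computations give the remaining implications. In the proof above, no moduli are compared and no signs are sorted, since the required property of the first basis vector is the hypothesis (a) itself. Apart from~\eqref{E:squares}, the only computation for all three conditions is one sum whose terms are zero.
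\end{remark}

\begin{remark}\label{R:general}
The identification of (2) with (3) works for one family of vectors at a time and does not use orthonormality, so it also proves Theorem~\ref{T:HF}. Finiteness is not used anywhere. The proof applies unchanged to an arbitrary family of closed subspaces of a real Hilbert space.
\end{remark}

The proof shows that only very special partitions matter.

\begin{corollary}
In condition (2) of Theorem~\ref{T:main}, it is enough to test the sets $S$ which omit at most one vector from the basis of each $W_i$.
\end{corollary}

\begin{proof}
Suppose that $u,v$ satisfy (a), and take the basis system constructed above. The set $S=\{(i,j):u\perp\phi_{ij}\}$ is of the stated kind, and $v\perp\phi_{ij}$ on $S^c$. So the restricted condition already gives $u\perp v$, which is (1).
\end{proof}

We also recover the result on Parseval frames highlighted in~\cite{CGJT}.

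\begin{corollary}
Split a finite family which does norm retrieval in $\RR^N$, for instance a Parseval frame, into two parts with spans $V_1$ and $V_2$. If $V_1\cap V_2=\{0\}$, then $V_1\perp V_2$.
\end{corollary}

\begin{proof}
By Remark~\ref{R:general}, $V_1^\perp\perp V_2^\perp$. Also $V_1^\perp+V_2^\perp=(V_1\cap V_2)^\perp=\RR^N$. Hence $V_1^\perp$ is the orthogonal complement of $V_2^\perp$, that is, $V_1^\perp=V_2$.
\end{proof}

Identity~\eqref{E:squares} requires real scalars, and so does the theorem. The next example is in the spirit of~\cite[Example~3.1]{CT}.

\begin{example}
Consider the lines in $\CC^2$ spanned by $(1,0)$, $(1,1)$ and $(1,\mathrm{i})$. Any two of these vectors span $\CC^2$, so (2) holds. Their inner products with $x=(1,0)$ and with $y=(1,-1-\mathrm{i})$ all have modulus $1$. Since $\|x\|^2=1$ and $\|y\|^2=3$, conditions (1) and (3) fail.
\end{example}

\section{Phase Retrieval and Stability}\label{s:phase}

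The conclusion $u\perp v$ played no part in showing that (a) and (b) are equivalent. Changing it gives the known classifications of real phase retrieval. See~\cite{WX} for criteria of the same kind for general symmetric matrices.

\begin{corollary}[\cite{BCE,CCPW,Ed}]
For subspaces $\{W_i\}_{i=1}^M$ of $\RR^N$, the following are equivalent:
\begin{enumerate}
\item The projections $\{P_i\}_{i=1}^M$ do phase retrieval.
\item Every basis system has the complement property.
\item Every basis system does phase retrieval.
\item The vectors $\{P_iu\}_{i=1}^M$ span $\RR^N$ for every $u\neq0$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $x=\pm y$ exactly when $u=0$ or $v=0$. Conditions (1) and (4) both say that (a) forces $u=0$ or $v=0$, the former by~\eqref{E:squares}. In the same way, (2) and (3) both say that (b) forces $u=0$ or $v=0$. We have shown that (a) and (b) are equivalent.
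\end{proof}

Finally, our basis system depends only on $u$. It is therefore available even when the measurements of $x$ and $y$ differ, and it preserves the size of the difference.

\begin{corollary}
For all $x,y\in\RR^N$,
\[
\sum_{i=1}^M\Big|\|P_ix\|^2-\|P_iy\|^2\Big|
=\min_{\Phi}\ \sum_{i,j}\Big|\ip{x}{\phi_{ij}}^2-\ip{y}{\phi_{ij}}^2\Big|,
\]
where $\Phi=\{\phi_{ij}\}$ ranges over the basis systems.
\end{corollary}

\begin{proof}
Let $u=x-y$, $v=x+y$ and $t_{ij}=\ip{u}{\phi_{ij}}\ip{\phi_{ij}}{v}$. By~\eqref{E:squares}, the sum on the left equals $\sum_i|\sum_jt_{ij}|$ for every $\Phi$, and the sum on the right equals $\sum_{i,j}|t_{ij}|$. The first is at most the second. They are equal for the basis system in the proof of Theorem~\ref{T:main}, because there at most one $t_{ij}$ is nonzero for each $i$.
\end{proof}

Thus a lower bound on this difference of measurements, such as $c\,\|x-y\|\,\|x+y\|$, holds for the projections exactly when it holds, with the same constant, for every basis system.

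\end{document}
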